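# The Optimal Collision Frequency of the Andersen Thermostat for a Dilute Repulsive Gas

Claude

*Autonomous unpublished manuscript*

#### Abstract

Li (J. Stat. Phys., 2007) showed that the Andersen thermostat with small collision frequency $\nu$ equilibrates an ideal gas of $N$ particles on the time scale $N/\nu$, and asked how $\nu$ should be chosen in general. We answer this question for time averages of extensive observables in a dilute interacting gas. The pair potential is nonnegative and of finite range, and is either bounded or has an inverse-power core. The box is periodic, of side $\ell$ and dimension $d\ge3$. The density is below a threshold that depends only on the potential and on $d$. Uniformly in $N$, $\ell$ and $\nu$, the largest asymptotic variance per particle of a normalized extensive observable is comparable to

$$
\frac N\nu+\frac{\nu\,\ell^2}{N}.
$$

The optimal frequency is therefore of order $N/\ell$, and the resulting time scale is of order $\ell$. For translation-invariant observables and $\nu\le N$, the time scale is $N/\nu$. Long-wave equilibrium density fluctuations follow a linear Smoluchowski equation, uniformly in time, exactly when $\nu/N$ is large compared with the wave number. An example shows that, under the same hypotheses, convergence in total variation from the worst initial state can take a time exponential in $N$.

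## 1 Introduction

In constant temperature molecular dynamics, the canonical average $\pi(A)$ of an observable is estimated by a time average along an ergodic process $X_t$. The length of the run is dictated by the asymptotic variance

$$
\sigma^2(A)=\lim_{T\to\infty}\frac1T\,\mathbf E_\pi\Big|\int_0^T\big(A(X_t)-\pi(A)\big)\,dt\Big|^2 . \tag{1.1}
$$

The energy, the virial and the Fourier modes of the density have equilibrium variances of order $N$ at fixed density. For such extensive observables, $\sigma^2(A)/N$ plays the role of a correlation time.

In the Andersen thermostat [1], $X_t$ follows Newton's equations except at the times of a Poisson process of rate $\nu$. At those times a randomly chosen particle receives a new Maxwellian velocity. Each particle thus collides with the bath at rate $\gamma=\nu/N$. E and Li [5] proved uniform ergodicity for smooth periodic potentials, with a rate of order $\nu^{2N}$ for small $\nu$. Li [10] asked for a criterion that selects the best $\nu$. He identified the time scale $N/\nu$ for one particle in one dimension and for the ideal gas. He also derived a Smoluchowski equation for one particle as $\nu\to\infty$.

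Later work does not settle the question for a fluid, that is, for $N\to\infty$ with a fixed pair potential and a fixed density. The bounds of Bou-Rabee and Eberle [3] on the torus require pair interactions of size $O(1/N)$. When all velocities are refreshed together at rate $\gamma$, Lu and Wang [11] obtain an $L^2$ rate of order $\lambda_0\gamma/(\lambda_0+K_0+\gamma^2)$. Here $\lambda_0$ is the spectral gap of the overdamped dynamics and $-K_0$ is a lower bound on the Hessian of the potential energy. For convex potentials this gives a square-root speedup, which also holds in entropy [12]. The energy of a fluid is not convex. Even if one grants $\lambda_0\asymp\ell^{-2}$ and $K_0\asymp1$, the formula gives the time scale $\ell^2(\gamma+\gamma^{-1})$, which is never less than $\ell^2$.

We treat a dilute gas with a nonnegative finite-range pair potential in dimension $d\geq3$. Smoothly truncated soft spheres with an $|x|^{-12}$ core in $d=3$ are included. For the class $\mathcal O$ of normalized extensive observables (Definition 2.3), we prove

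$$
\sup_{A\in\mathcal O}\frac{\sigma^2(A)}N\asymp\frac1\gamma+\gamma\ell^2\qquad\text{for all }\gamma>0 .
$$

The criterion is that *each particle should collide with the bath about once in the time that sound takes to cross the box*. This gains a factor $\ell$ over a fixed rate $\gamma$. It gains the same factor over the rate $\gamma\asymp N^{-2/3}$ that Andersen proposed in $d=3$ to imitate thermal contact.

We also show that an equilibrium density fluctuation of wave vector $k$, $0<|k|\le1$, obeys a linear Smoluchowski equation with relative error

$$
\text{const}\cdot|k|\,(1+\gamma^{-1}),
$$

uniformly in time. Limit theorems of this kind, without rates, are due to Spohn [15] for interacting Brownian particles and to Olla and Tremoulet [13] for Langevin particles with fixed friction. Gu, Mourrat and Nitzschner [7] obtain an algebraic rate for diffusions that are reversible with respect to Poisson measures. Our estimate concerns an interacting Gibbs state, and it allows $\gamma$ to vanish down to the threshold where the equation fails.

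Several tools come from earlier work. Test functions linear in the velocity and built from a divergence equation are used in [11]. Splitting an observable into a density mode and a fast remainder is the Boltzmann–Gibbs principle [15]; see [9] for the role of $d\ge3$ in lattice gases. Lemma 4.1 is a weighted, second-order form of Dobrushin's contraction argument [4], and inequalities like (4.5) appear in [2]. Moment bounds via sensitivity estimates follow [6]. Radial maps that expand a cavity are used for free energies in [8]. The new step is Proposition 3.3, which solves the divergence equation on the $N$-particle configuration space with a gradient bound proportional to $N$.

Section 2 contains the definitions. In Sect. 3 we state the main theorem and deduce it from Proposition 3.3, which is proved in Sects. 4 and 5. Section 6 treats the Smoluchowski equation. Section 7 shows that the total variation bound for the ideal gas does not extend to our class of potentials. We conclude in Sect. 8.

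## 2 Andersen Dynamics at Positive Density

Let $d\ge3$, $N\geq3$, $\mathbb T=\mathbb R^d/\ell\mathbb Z^d$ and $V=\ell^d$. For $x\in\mathbb T$, $|x|$ is the distance to the origin. Mass and temperature equal one.

**Definition 2.1 (Repulsive Potential)** A repulsive potential is a radial function $\phi\ge0$ that vanishes for $|x|\ge1$ and is of one of two types.

- **(B)** $\phi\in C^2(\mathbb R^d)$.
- **(S)** $\phi\in C^2(\mathbb R^d\setminus\{0\})$, and for some $m>d$ and $c,C>0$ we have $-x\cdot\nabla\phi(x)\ge c|x|^{-m}$ and $|\nabla^2\phi(x)|\le C|x|^{-m-2}$ near the origin.

**Throughout, $\phi$ is a repulsive potential and $\varrho=N/V\le\varrho_0$, where $\varrho_0>0$ is small and depends only on $d$ and $\phi$.** In particular $\ell$ is large. Constants $c,C>0$ depend only on $d$, $\phi$ and any subscripts.

Put $\Phi(q)=\sum_{i<j}\phi(q_i-q_j)$ and $H=\Phi+|v|^2/2$. The configuration space $\mathbb D$ is $\mathbb T^N$, with coincident positions removed in case (S). Let $\mu\propto e^{-\Phi}dq$ and $\pi\propto e^{-H}dq\,dv$ be the Gibbs probability measures. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of complex $L^2(\pi)$. Matrices carry the Hilbert–Schmidt norm.

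**Definition 2.2 (Andersen Process)** Let $\mathcal A_i$ average a function over $v_i$ against the Maxwellian. The Andersen process $X_t$ has semigroup $P^t$ and generator

$$
\mathcal G=\mathcal L+\gamma\sum_{i=1}^N(\mathcal A_i-1),\qquad \mathcal L=v\cdot\nabla_q-\nabla\Phi\cdot\nabla_v,\qquad\gamma=\nu/N .
$$

The Hamiltonian flow is complete by conservation of energy. It preserves the compactly supported $C^1$ functions, which therefore form a core for the skew-adjoint operator $\mathcal L$. Hence $F\in L^2(\pi)$ lies in the domain of $\mathcal L$, which is also that of $\mathcal G$, whenever the distribution $\mathcal LF$ is in $L^2(\pi)$.

Let $\Pi=\mathcal A_1\cdots\mathcal A_N$. The $\mathcal A_i$ are commuting orthogonal projections, so

$$
-\operatorname{Re}\langle\mathcal Gu,u\rangle=\gamma\mathcal D(u),\qquad\mathcal D(u):=\sum_i\|u-\mathcal A_iu\|^2\ge\|u-\Pi u\|^2 . \tag{2.1}
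$$

We regard a symmetric function of the positions as a function of an unordered configuration $\eta$, and write $\eta+x$ and $\eta-x$ for adding and removing a point. Put $D_xg(\eta)=g(\eta+x)-g(\eta)$. The symbol $\partial_x$ stands for either $D_x$ or $\nabla_xD_x$, and a bound on $\partial_x$ is meant for both. Let

$$
\chi(x)=\begin{cases}e^{-|x|}&\text{in case (B)},\\ e^{-|x|}(1+|x|^{-m-1})&\text{in case (S)},\end{cases}\qquad s(x|\eta)=1+\sum_{y\in\eta}\chi(x-y),\qquad I(x)=e^{-2|x|}+\frac1V .
$$

**Definition 2.3 (Extensive Observables)** Let $g$ be defined on configurations of at most $N$ points and be $C^1$ in their positions. Let $[g]_1$ and $[g]_2$ be the least constants such that

$$
|\partial_xg(\eta)|\le[g]_1\,s(x|\eta),\qquad|\partial_xD_yg(\eta)|\le[g]_2\,I(x-y)\big(s(x|\eta+y)+s(y|\eta+x)\big),
$$

and put $\|g\|_*=[g]_1+[g]_2$. The class $\mathcal O$ consists of all $A\in L^2(\pi)$ such that $\|A-\Pi A\|^2\le N$ and $\Pi A$ is the restriction to $N$ points of some $g$ with $\|g\|_*\le1$.

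Up to a factor independent of $N$ and $\ell$, the class contains the kinetic energy and every sum

$$
\sum_ia_1(q_i)+\sum_{i\ne j}a_2(q_i,q_j)
$$

in which $a_1$ and $\nabla a_1$ are bounded, $a_2$ has fixed finite range, and $|a_2|+|\nabla a_2|\le C\chi(q_i-q_j)$. This covers $\Phi$, the virial, smoothed pair correlations and their spatial modulations.

Two families of examples will be important. For $k$ in $\mathbb K=\{k\in(2\pi/\ell)\mathbb Z^d:0<|k|\le1\}$, the *density mode* and the *pressure mode* are

$$
\rho_k=\sum_je^{ik\cdot q_j},\qquad\theta_k=\frac{\nabla^*\nabla\rho_k}{|k|^2}=\rho_k+\frac{i}{|k|^2}\sum_{j<l}k\cdot\nabla\phi(q_j-q_l)\big(e^{ik\cdot q_j}-e^{ik\cdot q_l}\big).
$$

Here $\nabla^*Y=-\operatorname{div}Y+\nabla\Phi\cdot Y$, in the sense of distributions on $\mathbb D$. The last bracket cancels the remaining factor $|k|^{-1}$, so $\|\rho_k\|_*+\|\theta_k\|_*\le C$.

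If $Y$ and $\nabla^*Y$ are in $L^2(\mu)$, then $\langle\nabla^*Y,\rho_k\rangle=\langle Y,\nabla\rho_k\rangle$. In case (S) this follows by cutting off near coincidences, where $e^{-\Phi}$ vanishes faster than any power. Each particle is uniformly distributed under $\mu$, so

$$
\langle\theta_k,\rho_{k'}\rangle=N\delta_{kk'} . \tag{2.2}
$$

The structure factor is $S_k=\|\rho_k\|^2/N$.

We close the section with some equilibrium estimates. Define

$$
r(x|\eta)=\prod_{y\in\eta}e^{-\phi(x-y)},\quad Z(\eta)=\int r(x|\eta)\,dx,\quad p(x|\eta)=\frac{r(x|\eta)}{Z(\eta)},\quad n(x|\eta)=1+\sum_{y\in\eta}e^{-|x-y|}.
$$

Thus $p$ is the conditional density of one particle given the others. For $|\eta|\le N$ we have $Z\ge V-CN\ge V/2$, and so $p\le2r/V$. Adding a point at most doubles $n$. Since $e^{-a\phi}$ absorbs the singularity of $\chi$,

$$
r(x|\eta)^a\,s(x|\eta)\le C_a\,n(x|\eta)\qquad(a>0). \tag{2.3}
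$$

Directly from the definitions,

$$
n(w|\eta)\le e^{|w-x|}n(x|\eta),\qquad\int n(w|\eta)\,dw\le CV,\qquad\int I(w-x)\,n(w|\eta)\,dw\le Cn(x|\eta). \tag{2.4}
$$

Let $\mu'$ be the configurational Gibbs measure of $N-1$ particles. Write $q=(x,\omega)$ with $x=q_1$, and let $\mathbb Q=V^{-1}dx\otimes\mu'(d\omega)$. Then

$$
\mu=\zeta^{-1}\,r(x|\omega)\,\mathbb Q\qquad\text{for a constant }\zeta\in[\tfrac12,1]. \tag{2.5}
$$

**Lemma 2.4 (Local Moments)** *Let $\Theta(x)=(1+|x|)^{2-2d}$ and $\Sigma(x|\omega)=\sum_{y\in\omega}\Theta(x-y)\,s(y|\omega-y)^2$. For all $a\ge1$ and $x\in\mathbb T$,*

$$
\mu'\big[e^{an(x|\omega)}\big]+\mu'\big[\Sigma(x|\omega)^a\big]\le C_a .
$$

*Proof* Given any set of the other particles, a particle has conditional density at most $2/V$. Successive conditioning gives $\mu'[\prod_y(1+F(y))]\le\exp(2\varrho\int F)$ for $F\ge0$. Since $d\ge3$, we have $\int\Theta\le C$. Hence $n(x|\omega)$ and $\Sigma_0(\omega)=1+\sum_y\Theta(x-y)$ have uniformly bounded exponential moments of every order.

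By Hölder's inequality,

$$
\Sigma^a\le\sum_y\Theta(x-y)\,s(y|\omega-y)^{2a}\,\Sigma_0(\omega-y)^{a-1}.
$$

Integrate each $y$ against its conditional law and use (2.3). The expectation is at most $C_a\varrho\int\Theta(x-w)\,\mu'[n(w|\omega)^{2a}\Sigma_0^{a-1}]\,dw\le C_a$. ∎

## 3 Proof of the Variance Bounds

Put $\tilde A=A-\pi(A)$ and

$$
\Lambda(A)=\frac1N\sum_{k\in\mathbb K}\frac{|\langle A,\rho_k\rangle|^2}{|k|^2}.
$$

We do not need the limit (1.1) to exist. Every statement about $\sigma^2$ holds for both the upper and the lower limit.

**Theorem 3.1 (Main Theorem)** *Let $d\ge3$, let $\phi$ be a repulsive potential, and let $N/V\le\varrho_0(d,\phi)$. Then the following hold for all $\gamma>0$ and $A\in\mathcal O$.*

1. *For every $f\in L^1\cap L^2(0,\infty)$,*
$$
\mathbf E_\pi\Big|\int_0^\infty f(t)\tilde A(X_t)\,dt\Big|^2\le C\Big(N(\gamma^{-1}+\gamma)+\gamma\Lambda(A)\Big)\int_0^\infty|f|^2dt .
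$$
2. *The asymptotic variance satisfies*
$$
\sigma^2(A)\ge2\gamma\Lambda(A)+\frac{4|\langle\tilde A,H\rangle|^2}{dN\gamma}.
$$
3. *If $A$ depends only on the positions, then $\sigma^2(A)\le2\gamma\Lambda(A)+CN(\gamma^{-1}+\gamma)$.*

**Corollary 3.2 (Optimal Collision Frequency)** *Under the same hypotheses, let $\tau=N/\nu+\nu\ell^2/N$. Then*

$$
cN\tau\le\sup_{A\in\mathcal O}\sigma^2(A)\le CN\tau .
$$

*For $A\in\mathcal O$ and any initial law $f_0\pi$ with $f_0\in L^2(\pi)$,*

$$
\int_0^\infty\big|\mathbf EA(X_t)-\pi(A)\big|^2dt\le CN\tau\,\|f_0-1\|^2 .
$$

*If $\nu\le N$ and $A$ is restricted to translation-invariant observables, both statements hold with $\tau=N/\nu$.*

The strategy is as follows. If $g=\nabla^*Y$, then $\sigma^2(g)$ is bounded by a multiple of $\gamma^{-1}\|\nabla Y\|^2+\gamma\|Y\|^2$. To flatten a long density wave, $Y$ must move each particle at a speed of order $\ell$, and we need $\nabla Y$ to stay of order one per particle. The field $|k|^{-2}\nabla\rho_k$ achieves this because it moves neighbouring particles together. Its divergence is the pressure mode. The next proposition says that whatever remains after subtracting pressure modes needs only speeds of order one. We write $\|Y\|_{H^1}^2=\|Y\|^2+\|\nabla Y\|^2$, with weak derivatives on $\mathbb D$.

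**Proposition 3.3 (Divergence Equation)** *We have $c\le S_k\le2$ for $k\in\mathbb K$. Let $\|g\|_*\le1$ and $c_k=\langle g,\rho_k\rangle/N$. Then $\|\tilde g\|^2+\|\nabla g\|^2\le CN$ and $\sum_{k\in\mathbb K}|c_k|^2\le C$. There is a vector field $Y$ on $\mathbb D$ such that*

$$
\tilde g=\sum_{k\in\mathbb K}c_k\theta_k+\nabla^*Y,\qquad\|Y\|_{H^1}^2\le CN . \tag{3.1}
$$

*The map $g\mapsto Y$ is linear and commutes with translations of $\mathbb T$.*

We first derive the theorem from it. For $\lambda=\varepsilon+i\xi$ with $\varepsilon>0$, and $u=(\lambda-\mathcal G)^{-1}A$, define

$$
\|A\|_\lambda^2=\operatorname{Re}\langle u,A\rangle=\varepsilon\|u\|^2+\gamma\mathcal D(u).
$$

This is a translation-invariant Hilbert norm.

**Lemma 3.4 (Resolvent Bounds)** *Let $B\in L^2(\pi)$ satisfy $\Pi B=0$, and let $g=\nabla^*Y$ with $g,Y\in H^1$. Then*

$$
\|B\|_\lambda^2\le\gamma^{-1}\|B\|^2, \tag{3.2}
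$$

$$
\|g\|_\lambda^2\le\gamma^{-1}\big(2\|\nabla Y\|^2+|\lambda+\gamma|^2\|Y\|^2\big), \tag{3.3}
$$

$$
|\lambda|^2\|g\|_\lambda^2\le2\varepsilon\|g\|^2+2\gamma^{-1}\|\nabla g\|^2 . \tag{3.4}
$$

*Proof* With $u=(\lambda-\mathcal G)^{-1}B$, (2.1) gives $\|B\|_\lambda^2\le\|u-\Pi u\|\,\|B\|\le\gamma^{-1/2}\|B\|_\lambda\|B\|$. This is (3.2).

Next put $F=v\cdot Y$ and $Q=(v\otimes v-\mathrm{Id}):\nabla Y$. Then

$$
\mathcal LF=Q-g,\qquad\sum_i(\mathcal A_i-1)F=-F . \tag{3.5}
$$

Gaussian integration gives $\Pi F=\Pi Q=0$, $\langle F,Q\rangle=0$, $\|F\|=\|Y\|$ and $\|Q\|^2\le2\|\nabla Y\|^2$. For $u=(\lambda-\mathcal G)^{-1}g$, skew-adjointness and $\langle g,F\rangle=0$ yield

$$
\langle u,g\rangle=\langle u,Q\rangle+\langle\mathcal Lu,F\rangle=\langle u,Q\rangle+(\lambda+\gamma)\langle u,F\rangle .
$$

On the right we may replace $u$ by $u-\Pi u$, and (3.3) follows as before.

Finally, $\lambda g=(\lambda-\mathcal G)g+v\cdot\nabla g$ and $\mathcal D(g)=0$. Together with (3.2), this gives (3.4). ∎

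*Proof of Theorem 3.1* Applied to $\rho_k$, Proposition 3.3 gives $\rho_k=S_k\theta_k+\nabla^*Y_k$ with $\|Y_k\|_{H^1}^2\le CN$. Therefore

$$
\rho_k=\nabla^*W_k,\qquad W_k=\frac{S_k}{|k|^2}\nabla\rho_k+Y_k,\qquad|k|^2\|W_k\|^2+\|\nabla W_k\|^2\le CN . \tag{3.6}
$$

The fields $Y_k$ transform under distinct characters of the translation group, so they are orthogonal in $H^1$.

(1) Let $g=\Pi A$, with $c_k$ and $Y$ as in (3.1). Write

$$
\tilde A=(A-g)+g_0+\sum_k\frac{c_k}{S_k}\rho_k,\qquad g_0=\nabla^*\Big(Y-\sum_k\frac{c_k}{S_k}Y_k\Big).
$$

Both $g_0$ and the field in brackets have squared $H^1$ norm at most $CN$.

Let $\varepsilon\le1/(\gamma\ell^2)$. For $g_0$, use (3.3) if $|\lambda|\le1$ and (3.4) otherwise. For $\rho_k$, use (3.3) if $|\lambda|\le|k|$ and (3.4) otherwise. This gives

$$
\|g_0\|_\lambda^2\le CN(\gamma^{-1}+\gamma),\qquad\|\rho_k\|_\lambda^2\le CN(\gamma^{-1}+\gamma|k|^{-2}).
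$$

The $\rho_k$ are orthogonal for $\|\cdot\|_\lambda$, and (3.2) applies to $A-g$. Hence, for all real $\xi$,

$$
\|\tilde A\|_{\varepsilon+i\xi}^2\le C\big(N(\gamma^{-1}+\gamma)+\gamma\Lambda(A)\big). \tag{3.7}
$$

Let $\mathfrak m$ be the spectral measure of the stationary process $\tilde A(X_t)$, so that $\langle P^t\tilde A,\tilde A\rangle=\int e^{i\xi t}\,\mathfrak m(d\xi)$. Then

$$
\|\tilde A\|_{\varepsilon+i\xi}^2=\int\frac{\varepsilon\,\mathfrak m(d\xi')}{\varepsilon^2+(\xi-\xi')^2}. \tag{3.8}
$$

Letting $\varepsilon\to0$ shows that $\mathfrak m$ has a density bounded by the right side of (3.7). Plancherel's theorem gives (1).

(2) Put $u_t=\int_0^tP^{t'}\tilde A\,dt'$, so that $\dot u=\mathcal Gu+\tilde A$. The expectation in (1.1) equals

$$
\mathcal V_T=2\operatorname{Re}\int_0^T\langle u_t,\tilde A\rangle\,dt=\|u_T\|^2+2\gamma\int_0^T\mathcal D(u_t)\,dt .
$$

Let $G$ be in the domain of $\mathcal L$, with $\Pi\mathcal G^*G=0$. We have $T\langle\tilde A,G\rangle=\langle u_T,G\rangle-\int_0^T\langle u_t,\mathcal G^*G\rangle\,dt$. By (2.1) and the Cauchy–Schwarz inequality,

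$$
T^2|\langle\tilde A,G\rangle|^2\le\mathcal V_T\Big(\|G\|^2+\frac T{2\gamma}\|\mathcal G^*G\|^2\Big).
$$

Take $G=aH+\sum_ka_k\rho_k$. Then

$$
\mathcal G^*G=-\frac{a\gamma}2(|v|^2-dN)-\sum_ka_k\,v\cdot\nabla\rho_k,\qquad\|\mathcal G^*G\|^2=\frac{dN\gamma^2}2|a|^2+N\sum_k|k|^2|a_k|^2 .
$$

Let $T\to\infty$ and optimize over $a$ and the $a_k$. This gives (2).

(3) The ratio $\mathcal V_T/T$ is the integral of $4\sin^2(\xi T/2)/(T\xi^2)$ against $\mathfrak m$. This kernel concentrates at zero and has twice the mass of the kernel in (3.8). Hence $\sigma^2(A)\le2\limsup_{\lambda\to0}\|\tilde A\|_\lambda^2$.

By (3.1), $\tilde A=\nabla^*(Y+Y')$ with $Y'=\sum_kc_k|k|^{-2}\nabla\rho_k$. Here $\|Y'\|^2=\Lambda(A)$ and $\|\nabla Y'\|^2=N\sum_k|c_k|^2\le CN$. By (2.2), $\nabla^*Y$ is orthogonal to each $\rho_k$, so $\langle Y,Y'\rangle=0$. Now (3.3) gives (3). ∎

*Proof of Corollary 3.2* We have $\Lambda(A)\le CN\ell^2$, and $\Lambda(A)=0$ if $A$ is translation invariant. The upper bounds follow from (1).

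For the lower bounds, apply (2) to $c(|v|^2+\rho_k)$ with $|k|$ minimal, or to $c|v|^2$ in the translation-invariant case.

Conditioning on $X_0$ in (1) gives $\|\int f(t)P^t\tilde A\,dt\|^2\le CN\tau\int|f|^2$. Take the scalar product with $f_0-1$ and optimize over $f$ to obtain the remaining claim. ∎

## 4 Solution of the Divergence Equation

We first write $\tilde g$ as a sum of $N$ terms, each of which has conditional mean zero in one particle. Each term is then carried away by moving that particle. Everything in this section applies to both types of potential, except the proof of Lemma 4.4.

Define

$$
Kg(\eta)=\int p(w|\eta)\,g(\eta+w)\,dw,\qquad\mathcal Rg(\eta)=\frac1N\Big(\sum_{z\in\eta}Kg(\eta-z)+(N-|\eta|)Kg(\eta)\Big).
$$

On $N$-point configurations, $\mathcal R$ resamples a random particle from its conditional law. When $\|g\|_*<\infty$, these operators preserve $C^1$ regularity. In case (S) this is because $r$ and its gradient vanish faster than any power at coincidences.

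**Lemma 4.1 (Contraction)** *We have $[\mathcal Rg]_1\le(1-\frac1{2N})[g]_1$ and $\|\mathcal Rg\|_*\le(1-\frac1{2N})\|g\|_*$.*

*Proof* Expanding the definition gives

$$
N\,D_x\mathcal Rg(\eta)=\sum_{z\in\eta}D_xKg(\eta-z)+(N-1-|\eta|)\,D_xKg(\eta).
$$

This is a sum of $N-1$ values of $D_xKg$ at subsets of $\eta$. Likewise $N D_xD_y\mathcal Rg(\eta)$ is a sum of $N-2$ values of $D_xD_yKg$. The weights increase with $\eta$. It therefore suffices to prove

$$
[Kg]_1\le\Big(1+\frac CV\Big)[g]_1,\qquad[Kg]_2\le[g]_2+\frac CV\|g\|_* , \tag{4.1}
$$

and to take $C\varrho_0\le1/2$.

Let $\eta'=\eta$ if $\partial_x=D_x$, and $\eta'=\eta+x$ if $\partial_x=\nabla_xD_x$. The product rule reads

$$
\partial_x(FG)(\eta)=F(\eta+x)\,\partial_xG(\eta)+\partial_xF(\eta)\,G(\eta').
$$

We have

$$
|\partial_xr(w|\eta)|\le C\mathbf 1_{|w-x|\le1}\,r(w|\eta')^{1/2},\qquad D_yr(w|\eta)=(e^{-\phi(w-y)}-1)\,r(w|\eta).
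$$

Thus $|\partial_xZ|\le C$ and $|\partial_xD_yZ|\le C\mathbf 1_{|x-y|\le2}$. Put $I_0(x)=\mathbf 1_{|x|\le1}+1/V$. Since $Z\geq V/2$, the product rule gives

$$
|\partial_xp(w|\eta)|\le\frac CV\,I_0(w-x)\,r(w|\eta')^{1/2}, \tag{4.2}
$$

$$
|\partial_xD_yp(w|\eta)|\le\frac CV\Big(I_0(w-x)I_0(w-y)+\frac1V\mathbf 1_{|x-y|\le2}\Big)r(w|\eta')^{1/2}. \tag{4.3}
$$

As $\int\partial_xp\,dw=0$,

$$
\partial_xKg(\eta)=\int p(w|\eta+x)\,\partial_xg(\eta+w)\,dw+\int\partial_xp(w|\eta)\,D_wg(\eta')\,dw .
$$

Since $\int p(w|\eta+x)\chi(x-w)\,dw\le C/V$, the first integral is at most $[g]_1(s(x|\eta)+C/V)$ in modulus. By (4.2), (2.3) and (2.4), the second is at most $CV^{-1}[g]_1\,n(x|\eta)$. This proves the first half of (4.1).

A second use of the product rule gives $\partial_xD_yKg(\eta)=T_1+T_2+T_3+T_4$, where

$$
\begin{aligned}
T_1&=\int p(w|\eta+x+y)\,\partial_xD_yg(\eta+w)\,dw,&\quad T_2&=\int\partial_xp(w|\eta+y)\,D_wD_yg(\eta')\,dw,\\
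T_3&=\int D_yp(w|\eta+x)\,\partial_xD_wg(\eta)\,dw,&T_4&=\int\partial_xD_yp(w|\eta)\,D_wg(\eta')\,dw .
\end{aligned}
$$

Put $s_2=s(x|\eta+y)+s(y|\eta+x)$. As above, $|T_1|\le[g]_2\,I(x-y)(s_2+C/V)$. Treating the two parts of $I_0$ separately and using (2.4), we find

$$
\int I_0(w-x)\,I(w-y)\big(n(w|\eta)+s_2\big)\,dw\le C\,I(x-y)\,s_2 . \tag{4.4}
$$

In $T_2$, the factor $r(w|\eta'+y)^{1/2}$ from (4.2) reduces the weight $s(w|\eta'+y)+s(y|\eta'+w)$ to $C(n(w|\eta)+s_2)$, by (2.3). The factor $r(w|\eta+x)^{1/2}$ does the same in $T_3$. Hence (4.4) gives $|T_2|+|T_3|\le CV^{-1}[g]_2\,I(x-y)s_2$. In the same way (4.3) gives $|T_4|\le CV^{-1}[g]_1\,I(x-y)s_2$. This proves (4.1). ∎

**Corollary 4.2 (One-particle Decomposition)** *For symmetric $F\in L^2(\mu)$, with any extension to $N-1$ points,*

$$
\operatorname{Var}_\mu(F)\le2\,\mu\Big[\sum_{y\in q}|D_yF(q-y)|^2\Big]. \tag{4.5}
$$

*The analogous inequality holds for $\mu'$.*

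*If $\|g\|_*\le1$, there is a function $h(x|\eta)$, defined for $|\eta|\le N-1$, such that with $b=rh$,*

$$
\tilde g(q)=\sum_ih(q_i|q-q_i),\qquad\int b(x|\eta)\,dx=0 . \tag{4.6}
$$

*The map $g\mapsto h$ is linear and commutes with translations. For $\omega=\eta+y$,*

$$
|h(x|\omega)|+|\nabla_xh(x|\omega)|\le Cs(x|\omega),\qquad|\partial_yh(x|\eta)|\le CI(x-y)\big(s(x|\omega)+s(y|\eta)\big), \tag{4.7}
$$

$$
|b(x|\omega)|\le Cn(x|\omega),\qquad|\partial_yb(x|\eta)|\le CI(x-y)\big(n(x|\omega)+s(y|\eta)\big). \tag{4.8}
$$

*Proof* Removing the points one at a time gives $|F(q)-F(\emptyset)|\le[F]_1\sum_is(q_i|q-q_i)$. The right side is in $L^2(\mu)$. So if $[F]_1<\infty$, Lemma 4.1 gives $\|\mathcal R^j\tilde F\|\le C_{F,N,\ell}(1-\frac1{2N})^j$.

Such $F$ are dense among the symmetric functions, and $\mathcal R$ is self-adjoint. Hence $1-\mathcal R$ has spectral gap at least $1/(2N)$ on symmetric functions. Now $N\langle(1-\mathcal R)F,F\rangle$ is the sum of the mean one-particle conditional variances, and (4.5) follows. The same argument works with $N-1$ particles.

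The series $u=N^{-1}\sum_{j\ge0}\mathcal R^j\tilde g$ converges locally in $C^1$. It satisfies $\|u\|_*\le2$ and $N(1-\mathcal R)u=\tilde g$. Put

$$
h(x|\eta)=u(\eta+x)-Ku(\eta)=D_xu(\eta)-\int p(w|\eta)\,D_wu(\eta)\,dw .
$$

This gives (4.6). The last integral is bounded, by (2.3) and (2.4), which gives the first half of (4.7). With $\eta'$ now referring to $\partial_y$,

$$
\partial_yh(x|\eta)=\partial_yD_xu(\eta)-\int p(w|\omega)\,\partial_yD_wu(\eta)\,dw-\int\partial_yp(w|\eta)\,D_wu(\eta')\,dw .
$$

The first term obeys the required bound because $[u]_2\le2$. Each integral is at most $Cs(y|\eta)/V$, by (2.3), (2.4) and (4.2). This proves (4.7). The product rule and (2.3) then give (4.8). ∎

Let $\bar b(x)=\mu'[b(x|\omega)]$. This function is bounded by $C$ and has mean zero. Pair (4.6) with $\rho_k$. The terms involving two different particles vanish, so by (2.5) the $k$-th Fourier coefficient of $\bar b$ is $\zeta c_k$. The part of $\bar b$ with frequencies in $\mathbb K$ is therefore

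$$
\beta(x)=\zeta\sum_{k\in\mathbb K}c_ke^{ik\cdot x}.
$$

We define the flux

$$
J(\cdot|\eta)=\nabla(-\Delta)^{-1}\big(b(\cdot|\eta)-\beta\big),\qquad\text{so that}\quad-\operatorname{div}_xJ=b-\beta .
$$

It is $C^1$ in all variables, and bounded for fixed $N$ and $\ell$.

**Lemma 4.3 (Flux Estimate)** *Let $\|g\|_*\le1$ and $M(x,\omega)^2=|J|^2+|\nabla J|^2$, where the gradient is taken in all $N$ positions. Then*

$$
\frac1V\int\|M(x,\cdot)\|_{L^8(\mu')}^2\,dx\le C .
$$

*Proof* The kernel of $\nabla(-\Delta)^{-1}$ on $\mathbb T$ is bounded by $C|x|^{1-d}$. By scaling, $C$ does not depend on $\ell$. From (4.8) and (2.4), with $\omega=\eta+y$,

$$
|\partial_yJ(x|\eta)|\le C\int\frac{I(w-y)\big(n(w|\omega)+s(y|\eta)\big)}{|x-w|^{d-1}}\,dw\le C\,\Theta(x-y)^{1/2}\big(s(y|\eta)+\bar n\big).
$$

Here $\bar n$ is the average of $n(w|\omega)$ against the probability measure proportional to $|x-w|^{1-d}dw$. It comes from the part $1/V$ of $I$, for which we used $\ell^{1-d}\le C\Theta^{1/2}$. Consequently

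$$
\Upsilon:=\sum_{y\in\omega}\Big(|D_yJ(x|\omega-y)|^2+|\nabla_yJ(x|\omega)|^2\Big)\le C\,\bar n^2\,\Sigma(x|\omega).
$$

By Lemma 2.4, all moments of $\Upsilon$ are bounded uniformly in $x$. This controls the derivatives of $J$ in $\omega$.

Fix $x$ and let $F=J-\mu'[J]$. By (4.5), $\mu'[|F|^2]\le C$. Applying (4.5) to $|F|^a$ gives

$$
\mu'[|F|^{2a}]\le\mu'[|F|^a]^2+C_a\,\mu'\big[(|F|^{2a-2}+\Upsilon^{a-1})\Upsilon\big].
$$

Take $a=2$ and then $a=4$, and use Young's inequality. We obtain $\mu'[|F|^8]\le C$.

The mean $\mu'[J]=\nabla(-\Delta)^{-1}(\bar b-\beta)$ contains only frequencies $|k|>1$. Its mean square over $\mathbb T$ is therefore at most that of $\bar b$.

It remains to bound $\nabla_xJ$. By the Calderón–Zygmund inequality, $\nabla^2(-\Delta)^{-1}$ is bounded on $L^8(\mathbb T)$, again uniformly in $\ell$. So the contribution of $b$ is bounded in $L^8(\mathbb Q)$. The contribution of $\beta$ is deterministic and has bounded mean square. ∎

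**Lemma 4.4 (Transport)** *There is a linear map $g\mapsto Y^g$, commuting with translations, such that $\|Y^g\|_{H^1}^2\le CN\|g\|_*^2$. If $\langle g,\rho_k\rangle=0$ for all $k\in\mathbb K$, then $\nabla^*Y^g=\tilde g$.*

*Proof in case (B)* Let $\|g\|_*\le1$ and put $Y^g_i=(J/r)(q_i|q-q_i)$. Then

$$
\nabla^*Y^g=\sum_i\frac{b-\beta}{r}(q_i|q-q_i),
$$

which equals $\tilde g$ when $\beta=0$. Since $\phi$ and $\nabla\phi$ are bounded, $1/r\le e^{Cn}$ and $|\nabla\log r|\le Cn$. By (2.5) and Lemmas 2.4 and 4.3,

$$
\|Y^g\|_{H^1}^2\le CN\,\mathbb Q[e^{Cn}M^2]\le CN .\qquad∎
$$

Case (S) is proved in the next section.

*Proof of Proposition 3.3* By (2.3), (2.5) and Lemma 2.4, $\mu[s(q_1|q-q_1)^2]\le C$. With (4.5) this gives $\|\tilde g\|^2+\|\nabla g\|^2\le CN$.

Inequality (4.5) also gives $S_k\le2$. By (2.2), $N\le\|\tilde\theta_k\|\,\|\rho_k\|\le CNS_k^{1/2}$, so $S_k\ge c$. Bessel's inequality for the orthogonal family $(\rho_k)$ gives $\sum_k|c_k|^2\le C$.

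By (2.2), $g-\sum_kc_k\theta_k$ is orthogonal to every $\rho_k$ with $k\in\mathbb K$. By Lemma 4.4 and linearity, the field $Y=Y^g-\sum_kc_kY^{\theta_k}$ solves the equation in (3.1). The fields $Y^{\theta_k}$ are orthogonal in $H^1$ by translation covariance. Therefore $\|Y\|_{H^1}^2\le CN(1+\sum_k|c_k|^2)\le CN$. ∎

## 5 Solution of the Divergence Equation: Singular Case

In case (S) the field $J/r$ need not be square integrable, because it drives a particle through the cores of the others. We instead open a cavity around the particle and transport the particle together with its cavity. The displaced volume is spread over a large ball, so that the surrounding gas is only slightly compressed.

Near the origin $\phi$ is radially decreasing and comparable to $|x|^{-m}$, and $|\nabla\phi|\le C|x|^{-m-1}$. Hence there is $C_0$ such that, for $0\le\epsilon\le\frac12$ and $|z'|\ge(1-\epsilon)|z|$,

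$$
\phi(z')\le(1+C_0\epsilon)\phi(z)+C_0,\qquad|\nabla\phi(z')|\le C_0(1+\phi(z))^2 . \tag{5.1}
$$

Fix $\epsilon\in(0,\frac12]$ with $C_0\epsilon\le1/100$, and put $R=2/\epsilon$. Decrease $\varrho_0$ so that $\ell>8R$. For $q=(x,\omega)$, let $\mathcal N$ be the number of points of $\omega$ within distance $2R$ of $x$, and let $\mathcal E$ be their mutual interaction energy. Put $\delta=\min(1,\operatorname{dist}(x,\omega))$.

**Lemma 5.1 (Local Energy)** *Uniformly in $x$, we have $\mu'[\exp(\mathcal E/2+a\mathcal N^2)]\le C_a$ for every $a>0$, and $\mu'[\delta^{-14/5}]\le C$.*

*Proof* Since $\phi\ge0$ and $Z\ge V/2$, the probability density for $j$ specified particles to be exactly those in the ball is at most $(2/V)^je^{-\mathcal E}$.

For large $j$, cover the ball by at most $j/2$ cells of diameter $Cj^{-1/d}$. At least $j/2$ pairs share a cell, so $\mathcal E\ge cj^{1+m/d}$. As $m>d$, we get $aj^2-\mathcal E/2\le C_a$ for all $j$. The first expectation is thus at most $C_a\sum_j(C\varrho)^j/j!$.

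The second is at most $1+2\varrho\int_{|z|\le1}|z|^{-14/5}dz$, which is bounded because $d\ge3$. ∎

*Proof of Lemma 4.4 in case (S)* Let $\|g\|_*\le1$.

*Step 1: the cavity.* Choose a smooth $\alpha$ on $[0,\infty)$ with $\alpha(0)=1$, $-\epsilon\le\alpha'\le0$, and $\alpha=0$ on $[R,\infty)$. For $0\le t\le1$, the map

$$
\psi_t(z)=z+t\,\alpha(|z|)\,z/|z|
$$

is a diffeomorphism from $\{z\ne0\}$ onto $\{|z|>t\}$. It preserves directions and does not decrease radii. It multiplies differences of radii by at least $1-\epsilon$. By the law of cosines, $|\psi_t(z)-\psi_t(z')|\ge(1-\epsilon)|z-z'|$. Its Jacobian is $(1+t\alpha')(1+t\alpha/|z|)^{d-1}$.

Let $\Psi_t:\mathbb D\to\mathbb D$ fix $x$ and send each $y\in\omega$ to $x+\psi_t(y-x)$. It preserves $\mathcal N$, and its image is the set where $\operatorname{dist}(x,\omega)>t$. Let $j_t$ be its Jacobian. Below, $\wp$ denotes any quantity bounded by $C(1+\mathcal N+\mathcal E)^C$. Differentiating $\psi_t$ gives

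$$
j_t\ge2^{-\mathcal N}\max\big(1,(t/\delta)^{d-1}\big),\qquad\|(\nabla\Psi_t)^{-1}\|_{\rm op}+|\dot\Psi_t|\le\wp,
$$

$$
|\nabla_x\Psi_t|+|\nabla\dot\Psi_t|+|\nabla\log j_t|\le\wp/\delta,\qquad|\nabla\nabla_x\Psi_t|\le\wp/\delta^2 .
$$

Define

$$
\Omega_t=j_t^{-1}e^{\Phi\circ\Psi_t-\Phi(x,\omega)},\qquad\Omega=j_1^{-1}e^{\Phi\circ\Psi_1-\Phi(\omega)} .
$$

Only pairs within distance $2R$ of $x$ contribute to the exponents. Pairs containing $x$ do not contribute to $\Omega$, because $x$ interacts with no particle after $\Psi_1$. In $\Omega_t$ such pairs only move apart. Thus (5.1) gives

$$
\Omega_t+\delta^{1-d}\Omega\le Ce^{\mathcal E/100+C\mathcal N^2},\qquad|\nabla\log\Omega|\le\wp/\delta,\qquad|\nabla\log\Omega_t|\le\wp/\delta^{m+1}. \tag{5.2}
$$

For $F$ vanishing outside the image of $\Psi_t$, or of $\Psi_1$ in the second formula, a change of variables gives

$$
\mu[F]=\mu\big[(F\circ\Psi_t)/\Omega_t\big],\qquad\mu[F]=\zeta^{-1}\mathbb Q\big[(F\circ\Psi_1)/\Omega\big]. \tag{5.3}
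$$

*Step 2: the vector field.* Define fields $U$ and $U_t$, $0<t\le1$, by

$$
U\circ\Psi_1=\Omega\,(J\cdot\nabla_x)\Psi_1,\qquad U_t\circ\Psi_t=\Omega_t\,h\,\dot\Psi_t ,
$$

and set them to zero outside the respective images. Put $Y^{(1)}=U-\int_0^1U_t\,dt$.

These fields are $C^1$ inside the images and continuous on $\mathbb D$. To see the continuity, fix $N$, $\ell$ and $t$, and keep the image point in a compact subset of $\mathbb D$. The functions $J$ and $b=rh$ are bounded and $\Phi\geq0$. So $|U|=O(\delta^{d-2})$ and $|U_t|=O(\delta^{d-1})$, where $\delta$ is evaluated at the preimage. Both tend to zero at the wall of the cavity. Hence the weak gradients have no boundary part, and it suffices to estimate the classical gradients inside the images.

Suppose $\beta=0$, and let $F\in C_c^1(\mathbb D)$. The function $x\mapsto F\circ\Psi_1$ is bounded, and its gradient is $O(1/\delta)$ away from finitely many points. It therefore lies in $W^{1,1}(\mathbb T)$, and we may integrate by parts in $x$. By (5.3) and (2.5),

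$$
\mu[U\cdot\nabla F]=\zeta^{-1}\mathbb Q[J\cdot\nabla_x(F\circ\Psi_1)]=\mu[h\,F\circ\Psi_1],\qquad\mu[U_t\cdot\nabla F]=\frac d{dt}\mu[h\,F\circ\Psi_t].
$$

Since $\Psi_0$ is the identity, $\nabla^*Y^{(1)}=h(q_1|q-q_1)$.

*Step 3: the bounds.* Now $\beta$ is arbitrary. Let $\Xi=\exp(\mathcal E/60+C(1+\mathcal N^2))$, with $C$ large enough to absorb the factors $\wp$. By Lemma 5.1, $\Xi$ is bounded in $L^{28}(\mu')$ uniformly in $x$.

By Step 1, $|U|+|\nabla U|$ evaluated at $\Psi_1$ is at most $\wp\,\Omega\,\delta^{-2}M$. So (5.2) and (5.3) give

$$
\mu\big[(1+\mathcal N)(|U|^2+|\nabla U|^2)\big]\le\mathbb Q\big[\Xi\,\delta^{d-5}M^2\big]\le\mathbb Q\big[\Xi\,\delta^{-2}M^2\big]\le C .
$$

The last step is Hölder's inequality in $\omega$ with exponents $28$, $7/5$ and $4$, followed by Lemmas 5.1 and 4.3.

Similarly, $|U_t|+|\nabla U_t|$ evaluated at $\Psi_t$ is at most $\wp\,\Omega_t\,\delta^{-m-1}(|h|+|\nabla h|)$. We have $\delta^{-m-1}\le Cs(x|\omega)$. By (4.7) and $I^2\le C\Theta$, we also have $|h|^2+|\nabla h|^2\le Cs(x|\omega)^2(1+\Sigma)$. Using (2.5), (2.3) and Lemma 2.4,

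$$
\mu\big[(1+\mathcal N)(|U_t|^2+|\nabla U_t|^2)\big]\le\mathbb Q\big[\Xi\,rs^4(1+\Sigma)\big]\le C\,\mathbb Q\big[\Xi\,n^4(1+\Sigma)\big]\le C,
$$

uniformly in $t$. So $Y^{(1)}$ satisfies the same weighted bound.

*Step 4: summation.* Define $Y^{(i)}$ and $\mathcal N_i$ in the same way with particle $i$ in place of particle 1, and let $Y^g=\sum_iY^{(i)}$. The $j$-th component of $Y^{(i)}$ vanishes when $|q_j-q_i|>R$. If $|q_j-q_i|\le R$, then at most $1+\mathcal N_i$ particles lie within distance $R$ of $q_j$. The Cauchy–Schwarz inequality therefore gives

$$
\|Y^g\|_{H^1}^2\le\sum_i\mu\big[(1+\mathcal N_i)(|Y^{(i)}|^2+|\nabla Y^{(i)}|^2)\big]\le CN .
$$

The construction is linear and commutes with translations. When $\beta=0$, Step 2 and (4.6) give $\nabla^*Y^g=\tilde g$. ∎

## 6 Proof of Convergence to the Smoluchowski Equation

The linearized Smoluchowski equation for the density of the gas is $\partial_t\rho_k=-|k|^2\rho_k/(\gamma S_k)$. The interaction enters only through the structure factor.

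**Theorem 6.1 (Convergence to the Smoluchowski Equation)** *Under the hypotheses of Theorem 3.1, for all $\gamma>0$ and $k\in\mathbb K$,*

$$
\sup_{t\ge0}\Big\|P^t\rho_k-\exp\Big(-\frac{|k|^2t}{\gamma S_k}\Big)\rho_k\Big\|\le C|k|\,(1+\gamma^{-1})\,\|\rho_k\| . \tag{6.1}
$$

*Along any sequence of parameters with $k\to0$, the left side is $o(\|\rho_k\|)$ if and only if $\gamma/|k|\to\infty$.*

*Proof* We use a perturbed test function, as in [10, 14]. The bound is trivial if $|k|\ge\gamma$, so let $|k|\le\gamma$. Put $\kappa=|k|^2/(\gamma S_k)$. Let $F$ and $Q$ be as in (3.5), for the field $W_k$ of (3.6). Then

$$
\mathcal GF=-\rho_k+Q-\gamma F,\qquad\gamma\kappa F=\mathcal G\rho_k+\gamma\kappa\,v\cdot Y_k .
$$

Hence $G=\rho_k+\kappa F$ satisfies

$$
(\mathcal G+\kappa)G=\kappa B,\qquad B=Q-\gamma\,v\cdot Y_k+\kappa F .
$$

By (3.6), $\kappa\|F\|\le C\sqrt N|k|/\gamma$ and $\|B\|\le C\sqrt N(1+\gamma)$. Also $\Pi B=0$. Duhamel's formula gives

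$$
P^tG-e^{-\kappa t}G=\int_0^t\kappa e^{-\kappa(t-t')}P^{t'}B\,dt' .
$$

For $\|u\|=1$, the energy identity (2.1) for the adjoint semigroup gives $2\gamma\int_0^\infty\|(1-\Pi)(P^{t})^*u\|^2dt\le1$. Pair the last display with $u$ and apply the Cauchy–Schwarz inequality in time. Its norm is at most

$$
\tfrac12\sqrt{\kappa/\gamma}\,\|B\|\le C\sqrt N\,|k|\,(1+\gamma^{-1}).
$$

Replacing $G$ by $\rho_k$ costs at most $2\kappa\|F\|$. Since $\|\rho_k\|^2\ge cN$, we obtain (6.1).

Conversely, suppose $|k|/\gamma\ge a>0$. The time derivative of $\rho_k(X_t)$ is $v\cdot\nabla\rho_k$, whose squared norm is $N|k|^2$. By stationarity,

$$
1-\frac{\operatorname{Re}\langle P^t\rho_k,\rho_k\rangle}{\|\rho_k\|^2}=\frac{\mathbf E_\pi|\rho_k(X_t)-\rho_k(X_0)|^2}{2NS_k}\le\frac{|k|^2t^2}{2S_k}\le\frac{(\kappa t)^2}{a^2}.
$$

So the relative error is at least $\sup_{z>0}(1-e^{-z}-z^2/a^2)$, which is positive. ∎

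## 7 Total Variation: A Counterexample

For the ideal gas, the bound of [10] holds in total variation from every initial state. No bound of that kind on the time scale $\tau$ holds for all repulsive potentials, however small the density.

**Theorem 7.1** *Let $\phi$ be of type (B), with $\phi(x)=a|x|^2$ for $|x|\le\frac12$ and some $a>0$. For all large $N$, all $\nu>0$ and all $t\le e^{cN}$, there is an initial state from which the law of $X_t$ is at total variation distance at least $\frac12$ from $\pi$.*

*Proof* Let $F=\prod_{i<j}\psi(q_i-q_j)$, where $0\le\psi\le1$ is smooth, equals one for $|x|\le\frac18$ and vanishes for $|x|\ge\frac14$. On the support of $F$ we have $\Phi=aN\sum_i|q_i-\bar q|^2$, where $\bar q$ is the centre of the cluster.

There, in the relative coordinates, $\mu$ is proportional to a Gaussian measure under which each $q_i-q_j$ has covariance $(aN)^{-1}\mathrm{Id}$. The gradient satisfies $|\nabla F|^2\le CN^3$ and vanishes unless some distance exceeds $\frac18$. Hence $\|\nabla F\|^2\le CN^5e^{-cN}\|F\|^2$.

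By stationarity, $\mathbf E_\pi|F(X_t)-F(X_0)|^2\le t^2\|\nabla F\|^2$. Starting from the law $F^2\pi/\|F\|^2$, the probability that $F(X_t)=0$ is therefore at most $Ct^2N^5e^{-cN}$. After decreasing $c$, this is less than $\frac14$ for $t\le e^{cN}$. On the other hand, $\pi(F>0)\le C/V\le\frac14$. The claim follows by averaging over the initial state. ∎

These long-lived clusters are so rare in equilibrium that they do not affect the bounds of Theorem 3.1.

## 8 Concluding Remarks

The two terms of $\tau$ have different origins. Energy is exchanged only with the bath, which takes a time $1/\gamma$. Long density waves become overdamped when $\gamma\ell\gg1$, and then take a time $\gamma\ell^2$ to decay. Theorem 3.1 shows that, in a dilute repulsive gas, extensive observables meet no other obstruction. The proof uses no ergodic property of the Hamiltonian flow.

The same results hold when all velocities are refreshed together at rate $\gamma$, as in randomized hybrid Monte Carlo. The operator $\Pi-1$ also satisfies the inequality in (2.1), annihilates functions of $q$, and acts as $-1$ on $v\cdot Y$ and on $|v|^2-dN$. Besides boundedness, self-adjointness and translation invariance, nothing else about the collisions was used.

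We have not proved a spectral gap, and the relaxation bound in Corollary 3.2 is useful only when $\|f_0\|$ is moderate. Our observables are symmetric in the positions, so the motion of a tagged particle is not covered. Attractive potentials such as Lennard-Jones are also excluded, because Lemma 4.1 relies on the bound $p\le2/V$. Hard spheres are excluded because they cannot be compressed as in (5.1).
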